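# Analog Network Coding with Nonnegative Channel Gains: How Much Can k Inverting Relays Gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unicast communication with analog network coding over a layered Gaussian relay network with real, nonnegative channel gains is considered. In such a network all copies of the source signal add coherently unless some relay inverts, that is, uses a negative scaling factor. We determine how much a given number of inverting relays can nevertheless gain. With $L$ relay layers, and up to an additive term that depends only on the size of the network, the largest factor by which $k\ge1$ inverting relays can multiply the optimal rate is exactly

$$\min\Big\{2k,\ \Big\lfloor\frac{L+k+2}{3}\Big\rfloor,\ \Big\lfloor\frac L2\Big\rfloor+1\Big\}.$$

More generally, for every prescribed nonempty set of layers in which inversion is allowed, the largest factor is the value of a packing of the layers by intervals of lengths two and five. It is attained with five relays per layer and at most one inverting relay in each, and without exact relations among the nonzero gains. A particular network may need many more inversions: in some two-layer networks half of the relays must invert, and with one fewer the rate is asymptotically halved.

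## I. Introduction

A relay performing analog network coding (ANC) transmits a real multiple of the noisy superposition that it receives [3]. Designing such a scheme means choosing one scaling factor per relay. Full-power scaling approaches capacity under high-SNR conditions [4], and upper and lower bounds under weaker conditions appear in [5]. For general SNR, Agnihotri, Jaggi and Chen propose a layer-by-layer rule [2] and a greedy scheme based on it [1].

The maximum rate in [1] is defined over scaling factors with $\beta_i^2\le\beta_{i,max}^2$. However, the subproblems of the greedy scheme are posed over $0\le\beta_i\le\beta_{i,max}$. When the channel gains are nonnegative the difference looks harmless, because a negative factor sets copies of the source signal against each other. In a diamond network it is indeed harmless. We ask what it costs in general: how much rate can each negative scaling factor buy, and in which layers?

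The closest results compare a network with its best route. In the $N$-relay diamond network, ANC exceeds the best route by at most $2\log N$ bits [6], and related bounds for symmetric layered networks are given in [7]. For the capacity of a network with $L$ layers of $N$ relays, the largest gain over routing is a factor of about $LN/2$ [8]. None of these bounds depends on signs. Cancellation of noise by linear processing goes back to the Gaussian networks and feedback schemes of Elias [9] and to Schalkwijk and Kailath [10]. Correlated relay noise is exploited in [11], and sign flips are used for diversity under fading in [12]. Negation has been studied as a resource in Boolean and arithmetic circuits [13], [14]. We know of no such study for relay networks.

In this paper we find the largest multiplicative gain, up to an additive term that depends only on the network size, for every number and every placement of inverting relays. In a deep network the factor for $k$ inverting relays is $2k$. Beyond one inversion per five layers, it takes three further inversions to raise the factor by one. Beyond one per two layers, the factor stops growing. Our constructions lay out the error refinement of [9], [10] in space, and our converse starts from the weak-link cut used in [6], [8]. The new ingredients are a way to obtain two refinements from one inversion, and a path decomposition that shows nothing better is possible.

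*Organization:* Section II gives the model and the problem. Section III treats a two-layer network in which half of the relays must invert. Section IV proves the converse and the matching construction for general layered networks. Section V gives examples, including the consequences for the schemes of [1], [2]. Section VI concludes.

## II. System Model

The source $s$ forms layer $0$ and the destination $t$ forms layer $L+1$. Layer $l$, $1\le l\le L$, has $n_l$ relays. A link $(i,j)$ leads from one layer to the next and has gain $h_{ij}>0$. There are $E$ links, and at least one path joins $s$ to $t$. All paths between two nodes have equal length, so we omit time indices. Node $j\ne s$ receives $y_j$ and, if it is a relay, transmits $x_j$, where

$$y_j=\sum_i h_{ij}x_i+z_j,\qquad x_j=\beta_jy_j,\qquad \mathbb E x_j^2\le P_j. \tag{1}$$

The source sends $x_s=\sqrt{P_s}\,x$. The variables $x$ and $z_j$ are independent and $\mathcal N(0,1)$. A real scaling vector $\boldsymbol\beta$ is *feasible* if it meets the power constraints in (1). Logarithms are binary.

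Put $z_s=y_s=x$ and $\beta_s=\sqrt{P_s}$. The *weight* of a path is the product of $\beta_ih_{ij}$ over its links. Let $T(i,j)$ be the total weight of the paths from $i$ to $j$, with $T(i,i)=1$. Then $y_j=\sum_iT(i,j)z_i$, so feasibility implies

$$|T(i,u)\beta_u|\le\sqrt{P_u}\qquad\text{for all } i \text{ and all } u\neq t. \tag{2}$$

Write $g(i)=T(i,t)$. The rate achieved by $\boldsymbol\beta$ is $\frac12\log(1+SNR_t)$, where

$$SNR_t=\frac{g(s)^2}{\nu^2},\qquad \nu^2=\sum_{i\ne s}g(i)^2. \tag{3}$$

In particular $\nu\ge1$, and $|g(i)|\le\nu$ for $i\ne s$.

*Problem Formulation:* Relay $i$ *inverts* if $\beta_i<0$. We compare the maximum rates over three sets of feasible vectors:

- $I_+$, when no relay inverts;
- $I_k$, when at most $k$ relays invert;
- $I_\Lambda$, when any number of relays invert, but only in the *marked* layers $\Lambda\subseteq\{1,\dots,L\}$.

We seek the least $\alpha$ such that $I_k\le\alpha I_++c$ in all networks with $L$ relay layers, where $c$ may depend on the size of the network but not on its gains or powers. We ask the same for $I_\Lambda$. The sign of a relay can be absorbed into its outgoing gains, which is why the signs of the gains must be fixed.

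## III. Zigzag Network: Half of the relays must invert

The *zigzag network* has relays $u_1,\dots,u_N$ in layer 1 and $v_1,\dots,v_N$ in layer 2, with $N\ge2$. All powers equal 1. For a parameter $\rho\ge2$, its links are as follows:

- $(s,u_i)$ for $i>1$ and $(v_i,t)$ for $i<N$ have gain $\rho$;
- $(s,u_1)$, $(v_N,t)$, all $(u_i,v_i)$ and all $(u_{i+1},v_i)$ have gain $\rho^2$.

Every route contains a link of gain $\rho$. Inversions allow the network to behave as if none did.

**Lemma 1.** *With $2\lfloor N/2\rfloor$ inverting relays, the zigzag network achieves $SNR_t=\rho^4/(4N+5)$.*

*Proof:* Relay $u_i$ receives a positive multiple of $x+e_i$, where $e_1$ has variance $\rho^{-4}$ and the other $e_i$ have variance $\rho^{-2}$. Let it transmit $(-1)^{i+1}(x+e_i)/2$. Then $v_i$ receives $(-1)^{i+1}\rho^2r_i/2$, where

$$r_i=e_i-e_{i+1}+\xi_i\quad(i<N),\qquad r_N=x+e_N+\xi_N,$$

and $\xi_i=\pm2z_{v_i}/\rho^2$. Let $v_i$ transmit $\rho r_i/2$ for $i<N$, and let $v_N$ transmit $r_N/2$. All powers are at most 1 because $\rho\ge2$, and exactly the relays of even index invert. The sum at the destination telescopes:

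$$y_t=\frac{\rho^2}{2}\Big(x+e_1+\sum_i\xi_i\Big)+z_t .$$

Hence $1/SNR_t=(1+4N+4)/\rho^4$. ∎

**Lemma 2.** *With fewer than $2\lfloor N/2\rfloor$ inverting relays, the zigzag network has $SNR_t\le N^2\rho^2$.*

*Proof:* Let $Q_{2i-1}$ be the weight of the route through $(u_i,v_i)$, and $Q_{2i}$ that of the route through $(u_{i+1},v_i)$. Then $g(s)=Q_1+\dots+Q_{2N-1}$. For $i<N$, (2) and (3) give

$$|Q_{2i-1}+Q_{2i}|\le\rho\le\rho\nu,\qquad |Q_{2i}+Q_{2i+1}|=\rho|g(u_{i+1})|\le\rho\nu. \tag{4}$$

If $Q_jQ_{j+1}<0$ for every $j$, the scaling factors alternate in sign along each layer, and at least $2\lfloor N/2\rfloor$ relays invert. So $Q_jQ_{j+1}\ge0$ for some $j$. By (4), both of these terms have magnitude at most $\rho\nu$. Remove the one of odd index. The remaining terms form $N-1$ consecutive pairs, so $|g(s)|\le N\rho\nu$. ∎

In any layered network, negating all scaling factors of one layer multiplies each $T(i,j)$ by $\pm1$. This preserves feasibility and rate, so no layer needs more than half of its relays to invert. Together with the two lemmas, this proves the following.

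**Theorem 1.** *In every layered network, the optimal ANC rate is achieved with at most $\sum_l\lfloor n_l/2\rfloor$ inverting relays. In the zigzag network with $N$ fixed and $\rho\to\infty$, that many achieve at least $2\log\rho-O(1)$, while any smaller number achieves at most $\log\rho+O(1)$.*

The zigzag network spends many inversions to double its rate. We next determine how efficiently inversions can be spent.

## IV. General layered networks: the largest gain from inverting relays

Fix the marked layers $\Lambda$. We use two kinds of intervals of $\{0,\dots,L+1\}$:

- a *short tile* consists of two consecutive layers, at least one of them marked, and has value 1;
- a *long tile* consists of five consecutive layers, the middle one marked, and has value 2.

Let $V(\Lambda)$ be the largest total value of a family of disjoint tiles. It is positive exactly when $\Lambda\neq\emptyset$.

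We compare both $I_+$ and $I_\Lambda$ with the best route. Let $\tau$ be the maximum, over paths from $s$ to $t$, of the smallest link SNR $P_ih_{ij}^2$ on the path. Put $R=\frac12\log(1+\tau)$. The following estimate is standard.

**Lemma 3.** $I_+\ge R-\frac12\log(L+1)$.

*Proof:* Run the relays of a best path at full power with positive factors, and silence all others. A link of SNR $\gamma$ multiplies the fraction of power due to $x$ by $\gamma/(1+\gamma)$. Therefore

$$\frac{SNR_t}{1+SNR_t}\ge\Big(1-\frac1{1+\tau}\Big)^{L+1}\ge1-\frac{L+1}{1+\tau},$$

which gives $1+SNR_t\ge(1+\tau)/(L+1)$. ∎

The converse rests on one observation. A power constraint bounds only the total weight of the paths between two nodes. If no marked layer lies between the nodes, it also bounds the weight of every subset of those paths.

**Lemma 4.** *For every $\Lambda$, including the empty set,*

$$I_\Lambda\le\max\{1,V(\Lambda)\}\,\big(R+\log 3E\big).$$

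*Proof:* Fix a feasible $\boldsymbol\beta$ that inverts only in marked layers. Let $\Omega$ be the set of nodes reachable from $s$ along links of SNR greater than $\tau$. Then $s\in\Omega$ and $t\notin\Omega$. Call a link *crossing* if it leads from $\Omega$ to its complement. Every crossing link has SNR at most $\tau$. Put

$$\lambda=E\sqrt\tau,\qquad K=1+2\lambda.$$

*Step 1: two bounds.* By (2), the paths from a node $i$ that end with a given crossing link $(u,j)$ have total weight

$$|T(i,u)\beta_uh_{uj}|\le\sqrt\tau. \tag{5}$$

Let $F(i,j)$ be the total weight of the paths from $i$ to $j$ whose last link is crossing. Summing (5) over crossing links gives

$$\sum_j|F(i,j)|\le\lambda\qquad\text{for every } i. \tag{6}$$

If no marked layer lies strictly between $i$ and $u$, all nonzero path weights in (5) have the same sign. This gives the second bound:

(∗) If no marked layer lies strictly between $i$ and $u$, any subset of the paths in (5) has total weight of magnitude at most $\sqrt\tau$.

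*Step 2: the inductive claim.* Let $q(i)$ be the total weight of the paths from $i$ to $t$ with no crossing link. Note that $q(s)=0$.

The *level* of a node outside $\Omega$ is its layer, and the level of $s$ is $-1$. On a path that starts at a node of level $l$, every crossing link ends in a layer $\ge l+2$. For $s$ this is clear. For a node outside $\Omega$ it holds because the first link is not crossing.

Let $V_l$ be the largest value of disjoint tiles inside $\{l+1,\dots,L+1\}$. Thus $V_{-1}=V(\Lambda)$, and $V_l=0$ exactly when no layer above $l$ is marked. We prove by downward induction on $l$ that a node $i$ of level $l$ satisfies

$$\nu+|g(i)-q(i)|\le K^{\max\{1,V_l\}}\,\nu, \tag{7}$$

$$|q(i)|\le K^{V_l}\,\nu\qquad\text{if } i\ne s. \tag{8}$$

When $V_l\ge1$, (8) follows from (7) and $|g(i)|\le\nu$. When $V_l=0$, all nonzero weights of paths from $i$ to $t$ have the same sign, so $|q(i)|\le|g(i)|\le\nu$. It therefore suffices to prove (7), assuming (8) at higher levels.

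*Step 3: decomposition.* Let $p$ be the first marked layer above $l$, with $p=\infty$ if there is none. Call a crossing link *early* if it ends in a layer below $p$. Among the paths from $i$ to $j$ whose last link is crossing, let

- $D(j)$ be the total weight of those in which this link is early and is the only crossing link;
- $C(j)$ be the total weight of those with no early link.

Consider a path from $i$ to $t$ that contains a crossing link. If it contains an early link, split it after its first crossing link. Otherwise split it after its last crossing link. This gives

$$g(i)-q(i)=\sum_jD(j)g(j)+\sum_jC(j)q(j). \tag{9}$$

By (∗) we have $\sum_j|D(j)|\le\lambda$, so the first sum has magnitude at most $\lambda\nu$. If $V_l=0$, then $C=0$ and (7) follows. Assume from now on that $V_l\ge1$.

For $j$ in a layer $\ge p$, splitting the paths that contain an early link after their first crossing link gives

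$$F(i,j)=C(j)+\sum_{j'}D(j')F(j',j).$$

For all other $j$ we have $C(j)=0$. Hence, by (6),

$$\sum_j|C(j)|\le\lambda+\lambda^2. \tag{10}$$

*Step 4: charging to tiles.* Suppose $C(j)\ne0$. Then $j\notin\Omega$, and its layer $m$ satisfies $m\ge\max\{p,l+2\}$. Call $j$ *far* if $p\ge l+3$ and $m\ge p+2$, and *near* otherwise.

If $j$ is far, then $\{l+1,\dots,m\}$ contains the long tile centered at $p$, so $V_m\le V_l-2$. If $j$ is near, this interval contains a short tile, so $V_m\le V_l-1$.

For near nodes, (10) improves to

$$\sum_{j\text{ near}}|C(j)|\le\lambda. \tag{11}$$

Indeed, if $p\le l+2$, no path from $i$ contains an early link. Then $C(j)=F(i,j)$ and (6) applies. If $p\ge l+3$, a near node has $m\le p+1$. Its incoming links start in a layer $\le p$, and (∗) applies.

Insert (8), (10) and (11) into (9). If $V_l=1$, there are no far nodes, and the left side of (7) is at most $(1+2\lambda)\nu=K\nu$. If $V_l\ge2$, it is at most $\nu$ times

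$$1+\lambda+\lambda K^{V_l-1}+(\lambda+\lambda^2)K^{V_l-2}\le(1+3\lambda+3\lambda^2)K^{V_l-2}\le K^{V_l}.$$

This completes the induction.

*Step 5: the rate.* At $i=s$, (7) reads $1+\sqrt{SNR_t}\le K^{\max\{1,V(\Lambda)\}}$. The lemma follows because $\sqrt{1+SNR_t}\le1+\sqrt{SNR_t}$ and $K\le3E\sqrt{1+\tau}$. ∎

We now turn each tile into a circuit that improves an estimate of $x$. A long tile improves it twice with one inversion. It uses the elementary fact that $w$, $y$ and $-(w+y)$ generate every linear combination of $w$ and $y$ with nonnegative coefficients.

**Proposition 1.** *Fix $L$, a nonempty $\Lambda$ and $\theta\ge1$, and let $n=V(\Lambda)$. There is a topology with at most five relays per layer, and for each $\varepsilon\in(0,1)$ a choice of powers and nominal gains, with the following property. Whenever each link gain is within a factor $\theta$ of its nominal value,*

$$I_+\le\log(1/\varepsilon)+O(1),\qquad I_\Lambda\ge n\log(1/\varepsilon)-O(1).$$

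*The second rate is achieved with at most one inverting relay per marked layer. The constants depend only on $L$ and $\theta$.*

*Proof: Step 1: an ideal circuit.* Take disjoint tiles of total value $n$, and choose one marked layer in each short tile. Every node is assigned to the *source side* or the *destination side*. On the source side, one line of relays carries $x$ from $s$ onward. A second line carries $-x$ from the point in the first tile where that signal is created.

After each tile, the destination side holds an estimate $w=x+e$. Here $e$ is independent of $x$ and has variance $\varepsilon^{2m}$, where $m$ is the total value of the tiles so far. Layers that lie in no tile forward whichever of $x$, $-x$ and $w$ exist.

The table lists the other transmitted signals. Each entry is one node, and its formula specifies its incoming links from the previous layer. The entry $[a]$ is an inverting relay that receives $a$ and transmits $-a$. The terms $z$ and $z'$, where first added, are the receiver noise of that node. All other nodes are noiseless for now.

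| Tile | Layer of tile | Source side | Destination side |
|---|---|---|---|
| First, short | chosen | $[x]$ | |
| | 2 | | $x+\varepsilon z$ |
| First, long | 2 | | $y=x+\varepsilon z$ |
| | 3 | $r=[x+y]$ | $y$ |
| | 4 | $-x=r+y$; $\ f=r+2x$ | $y$ |
| | 5 | | $y+f+\varepsilon^2z'$ |
| Later, short, layer 1 chosen | 1 | $-e=[w+(-x)]$ | $w$ |
| | 2 | | $w+(-e)+\varepsilon^{m+1}z$ |
| Later, short, layer 2 chosen | 1 | $e=w+(-x)$ | $w$ |
| | 2 | | $w$; $\ w$; $\ r=[e+\varepsilon^{m+1}z]$ |
| Later, long | 1 | $e=w+(-x)$ | $w$ |
| | 2 | | $w$; $\ y=e+\varepsilon^{m+1}z$ |
| | 3 | | $w$; $\ y$; $\ r=[w+y]$ |
| | 4 | $f=x+r+2y$ | $w'=2w+r$ |
| | 5 | | $w'+f+\varepsilon^{m+2}z'$ |

In the first long tile, $f=-\varepsilon z$. In a later long tile, $f=\varepsilon^{m+1}z$ and $w'=x-\varepsilon^{m+1}z$. So in four of the five cases the last entry is a new estimate with the required error variance.

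The remaining case is a later short tile with layer 2 chosen. There the new estimate is $w+r=x-\varepsilon^{m+1}z$, and it is formed by superposition in the next hop. At most two nodes of the next layer need it. Each of them is linked to $r$ and to its own copy of $w$.

Layer $L+1$ is not marked, so it has exactly one destination-side node. This node is $t$, and we delete the other nodes of that layer. The following properties can be read from the table.

1. Each layer has at most five nodes. Each tile has one inverting relay, which lies in a marked layer.
2. The final estimate has error variance $\varepsilon^{2n}$.
3. Each link from the source side to the destination side carries a signal of variance $\varepsilon^{2a}$, for some $0\le a<n$, into a node with noise variance $\varepsilon^{2a+2}$.
4. The links between any two consecutive layers form a forest.

*Step 2: the Gaussian network.* Let $\kappa_{ij}\in\{1,2\}$ be the coefficient of link $(i,j)$ in the circuit. Let $\eta_j$ be the noise amplitude of node $j$ in the table, and put $\eta_j=\varepsilon^n$ at the nodes that were noiseless. Define $X_s=x$ and

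$$X_j=\pm\Big(\sum_i\kappa_{ij}X_i+\eta_jz_j\Big), \tag{12}$$

with the minus sign at inverting relays. The $\kappa_{ij}$ do not depend on $\varepsilon$, so each $X_j$ differs from its ideal value by noise of variance $O(\varepsilon^{2n})$. Choose the nominal gains $\kappa_{ij}/\eta_j$, the source power $P_s=1$, and the relay powers $P_i=\theta^{36}\,\mathbb EX_i^2$.

Let the actual gains be $h_{ij}=\theta_{ij}\kappa_{ij}/\eta_j$ with $\theta^{-1}\le\theta_{ij}\le\theta$. By property 3, every link from the source side to the destination side has SNR $O(\varepsilon^{-2})$. Every route contains such a link, so $\tau=O(\varepsilon^{-2})$. Lemma 4 with no marked layer gives the bound on $I_+$.

*Step 3: the scaling factors.* Each hop is a forest on at most ten nodes. Assign the value 1 to a root of each tree and solve along its edges. This gives $\theta_{ij}=c_id_j$ on all links, with $c_i,d_j\in[\theta^{-9},\theta^9]$. Multiply the $c_i$ by $\theta^9$ and divide the $d_j$ by $\theta^9$, so that $c_i\ge1$ and $d_j\ge\theta^{-18}$. In the first hop take instead $c_s=1$ and $d_j=\theta_{sj}$.

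Set $\beta_j=\pm\eta_j/(c_jd_j)$, with the signs of (12). By induction over the layers, relay $j$ transmits $X'_j/c_j$, where $X'$ obeys (12) with each $z_j$ replaced by $z_j/d_j$. Every noise variance grows by a factor of at most $\theta^{36}$, so the power constraints hold. The destination receives a multiple of $X'_t$. By property 2, $X_t'$ is $x$ plus independent noise of variance $O(\varepsilon^{2n})$. This gives the bound on $I_\Lambda$. ∎

Lemmas 3 and 4 and Proposition 1 together determine the gain for every placement.

**Theorem 2.** *Let $\emptyset\ne\Lambda\subseteq\{1,\dots,L\}$. Every network with nonnegative gains, $L$ relay layers and $E$ links satisfies*

$$I_\Lambda\le V(\Lambda)\Big(I_++\log\big(3E\sqrt{L+1}\big)\Big).$$

*There is a family of such networks, on one topology with at most five relays per layer, along which $I_+\to\infty$ and the rate $V(\Lambda)I_+-O(1)$ is achieved with at most one inverting relay per marked layer. Hence the factor $V(\Lambda)$ cannot be reduced.*

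Optimizing the placement gives the answer for a budget of inverting relays.

**Theorem 3.** *For $L,k\ge1$, let*

$$\alpha(L,k)=\min\Big\{2k,\ \Big\lfloor\frac{L+k+2}{3}\Big\rfloor,\ \Big\lfloor\frac L2\Big\rfloor+1\Big\}.$$

*Every network with nonnegative gains, $L$ relay layers and $E$ links satisfies*

$$I_k\le\alpha(L,k)\Big(I_++\log\big(3E\sqrt{L+1}\big)\Big).$$

*No smaller factor is valid with an additive term independent of the gains and powers, even for networks with at most five relays per layer.*

*Proof:* Any $k$ inverting relays occupy at most $k$ layers. By Theorem 2, it suffices to show that $\max_{|\Lambda|\le k}V(\Lambda)=\alpha(L,k)$.

Consider a packing with $a$ short and $b$ long tiles. Each tile contains its own marked layer, so

$$a+b\le k,\qquad 2a+5b\le L+2. \tag{13}$$

Its value $n=a+2b$ satisfies $n\le2k$ and $2n\le L+2$. Adding the two inequalities in (13) gives $3n\le L+k+2$. Thus $n\le\alpha(L,k)$.

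Conversely, let $n=\alpha(L,k)$, $b=\max\{0,n-k\}$ and $a=n-2b$. Then $a\ge0$, $a+b=n-b\le k$, and $2a+5b=\max\{2n,3n-k\}\le L+2$. Place $a$ intervals of length two and $b$ intervals of length five consecutively from layer 0. Mark one relay layer in each short interval and the middle layer of each long one. This marks at most $k$ layers and gives a packing of value $n$. ∎

## V. Illustration

We first evaluate the gain for some budgets and placements, and then return to the schemes of [1], [2].

***Example 1** (Three regimes):* For $L=18$, Theorem 3 gives the following factors.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | $\ge10$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $\alpha(18,k)$ | 2 | 4 | 6 | 8 | 8 | 8 | 9 | 9 | 9 | 10 |

Four long tiles fill all twenty layers. After that, each further unit is obtained by exchanging two long tiles for five short ones. ∎

***Example 2** (Placement):* For $L=8$, inversions in layers 2 and 7 can multiply the rate by 4. Inversions in layers 4 and 5 can only double it, however many relays invert there. For any $L$, inversions confined to layer 1, or confined to layer $L$, add at most $\log(3E\sqrt{L+1})$ bits. A single inverting relay in any other layer can double the rate. ∎

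***Example 3** (Greedy and layer-by-layer schemes):* A scheme that optimizes over nonnegative factors, as the subproblems in [1] do, achieves at most $I_+$. On the networks of Proposition 1, it retains asymptotically at most a fraction $1/V(\Lambda)$ of the optimal ANC rate.

Allowing signs does not repair the layer-by-layer rule of [2, Lemma 2]. That rule chooses each layer to maximize $\prod_j(1+SNR_j)$ over the next layer. Consider the zigzag network with $N=2$, which is the network of [1, Fig. 4] with $h_{14}=0$.

Relay $v_2$ hears only $u_2$, so $SNR_{v_2}\le\rho^2$ for every choice of factors. If both $u_i$ transmit $(x+e_i)/2$, then $SNR_{v_1}\ge\rho^2$ and $SNR_{v_2}\ge\rho^2/2$. Hence every maximizer of the product has $SNR_{v_1}\ge\rho^2/2$.

For such a maximizer, the noise in $x_{v_1}$ has variance at most $2/\rho^2$. The coefficient of $z_{u_2}$ in $x_{v_1}$ is $Q_2/\rho^2$, so $|Q_2|\le\sqrt2\rho$. By (4),

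$$|g(s)|\le|Q_1+Q_2|+|Q_2+Q_3|+|Q_2|\le(2+\sqrt2)\rho\nu .$$

The rule therefore yields $SNR_t\le12\rho^2$, whatever the second layer does, while Lemma 1 achieves $\rho^4/13$. So [2, Lemma 2], whose proof is given there for networks with equal gains between adjacent layers, does not extend to general layered networks. In this network a good scheme must give $v_1$ a low SNR, so that $v_1$ can spend its power on cancelling noise. ∎

## VI. Conclusion and Future Work

For layered networks with nonnegative gains, we have determined the largest factor by which inverting relays can raise the ANC rate, up to an additive term that depends only on the network size. For a prescribed nonempty set of layers the factor is the packing value $V(\Lambda)$, and for a budget of $k$ relays it is $\alpha(L,k)$. In the extremal networks one inverting relay does as much as a whole layer of them, while in the zigzag network half of all relays must invert.

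These results do not compute $I_k$ for a given network, and we have not optimized the additive term. We leave open whether, for fixed $k\ge1$, $I_k$ can be approximated in polynomial time within a gap independent of the gains and powers.

## References

[1] S. Agnihotri, S. Jaggi, and M. Chen, "Analog network coding in general SNR regime: Performance of a greedy scheme," arXiv:1203.2297, 2012.

[2] S. Agnihotri, S. Jaggi, and M. Chen, "Analog network coding in general SNR regime," arXiv:1202.0372, 2012.

[3] S. Katti, S. Gollakota, and D. Katabi, "Embracing wireless interference: Analog network coding," in *Proc. ACM SIGCOMM*, 2007.

[4] I. Marić, A. Goldsmith, and M. Médard, "Analog network coding in the high-SNR regime," in *Proc. IEEE WiNC*, 2010.

[5] B. Liu and N. Cai, "Multi-hop analog network coding: An amplify-and-forward approach," arXiv:1203.4867, 2012.

[6] C. Nazaroglu, A. Özgür, and C. Fragouli, "Wireless network simplification: The Gaussian N-relay diamond network," arXiv:1103.2046, 2011.

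[7] S. Agnihotri, S. Jaggi, and M. Chen, "Analog network coding in general SNR regime: Performance of network simplification," arXiv:1204.2150, 2012.

[8] Y. H. Ezzeldin, A. Sengupta, and C. Fragouli, "Wireless network simplification: The performance of routing," arXiv:1711.01007, 2017.

[9] P. Elias, "Networks of Gaussian channels with applications to feedback systems," *IEEE Trans. Inf. Theory*, vol. 13, 1967.

[10] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[11] K. S. Gomadam and S. A. Jafar, "The effect of noise correlation in amplify-and-forward relay networks," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[12] S. Yang and J.-C. Belfiore, "Diversity of MIMO multihop relay channels," arXiv:0708.0386, 2007.

[13] A. A. Markov, "On the inversion complexity of a system of functions," *J. ACM*, vol. 5, 1958.

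[14] L. G. Valiant, "Negation can be exponentially powerful," *Theoret. Comput. Sci.*, vol. 12, 1980.
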